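# An exponentially stable neural network with $m$ neurons and polynomial size for $l_1$-norm programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the $l_1$-norm problem with $n$ variables, $m$ equality constraints and box constraints, we construct a recurrent network with $m$ neurons (state variables) instead of $m+n$. The constraint matrix is fixed, and the right-hand side and the bounds are real inputs. The network is built from adders and projections. Its size is polynomial in $m$, $n$ and the logarithm of a condition number of the matrix, although much larger than that of earlier models. For all feasible inputs it is globally exponentially stable, at a rate independent of the problem, and its output converges to an exact optimal solution. With rational weights and polynomial bit length, $o(m)$ neurons do not suffice in the worst case. For integer matrices of full row rank, such networks can dispense with neurons altogether if and only if the least common multiple of the nonzero maximal minors has polynomial bit length.

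*Keywords:* Neural network; $l_1$-norm programming; Exponential stability; Number of neurons

## 1. Introduction

We study the problem

$$\min\ \|x\|_1\quad\text{s.t.}\quad Dx=d,\quad l\le x\le h, \tag{1}$$

with a fixed matrix $D\in R^{m\times n}$ and input $b=(d,l,h)\in R^{m+2n}$. This is the usual situation in real-time signal recovery, where one device processes many measurements.

Neural networks for (1) are compared mainly by their number of neurons and their stability. Li, Gao, Li and Liu [1] gave a projection network with $m+n$ neurons. Under the Slater condition, they proved Lyapunov stability and convergence to an exact solution from every starting point. For the problem without a box, there are $n$-neuron models that use $(DD^T)^{-1}$ [2], including a non-Lipschitz fixed-time version analyzed under a restricted isometry condition [3]. Exact regularization gives a method with $m$ dual variables, whose proved linear rate depends on the smallest nonzero entry of the solution [4]. For primal-dual flows, semi-global exponential stability is known on polyhedral problems [5], and linear-exponential convergence is known under local contraction [6]. The first-order algorithm in [7] depends only logarithmically on the input, but it branches on the data and its bound is polynomial in a circuit imbalance, which can be exponentially large.

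At the other extreme, an optimal solution of (1) can be chosen piecewise linear in $b$, so a feedforward network computes it exactly [8,9]. These constructions enumerate the linear pieces and can have exponential size. Exact feedforward networks of polynomial size are known for particular combinatorial problems, such as maximum flow [10]; see also [11].

This paper proves three results.

- For every real $D$, there is a globally Lipschitz network with $m$ neurons whose state satisfies $\|w(t)-w^*\|\le e^{-\rho t/2}\|w(0)-w^*\|$ for all feasible inputs, where $\rho$ is the time-scaling constant. Its size is polynomial in $m$, $n$ and $\log\chi$, where $\chi$ is a condition number of $D$ defined below. Neither uniqueness nor the Slater condition is assumed (Theorem 1).
- For integer $D$ of full row rank, we characterize when an exact feedforward network with rational weights and polynomial bit length exists (Theorem 2).
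- For rational weights and polynomial bit length, the order $m$ of the number of neurons is optimal in the worst case (Theorem 3).

Several ingredients are borrowed. Lipschitz dependence on the right-hand side is classical [12]. Our error estimate uses the Lovász extension [13]. Digit extraction comes from [14], and shifting to avoid its failure region from [15]. Lemma 5 is a form of iterative refinement [16], and Lemma 6 is inspired by the scale-by-scale arguments of [17,18]. Primes that do not divide the denominators of the weights were used for depth lower bounds in [19].

Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm, $P_U$ is the projection onto $U$, and $t_+=P_{[0,\infty)}(t)$. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_S$ for the indicator vector of $S$. As in [1], *neurons* are state variables.

A *circuit* is an acyclic network of weighted adders and units $t\mapsto t_+$. It computes a globally Lipschitz, piecewise linear, positively homogeneous map. Its *size* is its number of units and connections. If the weights are rational, its *length* is its size plus their total bit length. Binary maxima and minima, absolute values, and projections onto intervals with variable endpoints have constant size. Sorting $N$ numbers has size $O(N^2)$.

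Section 2 constructs and analyzes the model, Section 3 gives examples, and Section 4 concludes.

## 2. Model and stability

### 2.1. Proposed model

With $y=(y^1,y^2,y^3,y^4)$ and $x=y^1-y^2$, problem (1) becomes

$$\min\ c^Ty\quad\text{s.t.}\quad Ay=b,\quad y\ge0, \tag{2}$$

where

$$A=\begin{pmatrix}D&-D&0&0\\ I&-I&-I&0\\ I&-I&0&I\end{pmatrix},\qquad c=(\mathbf 1,\mathbf 1,0,0).$$

Lemmas 1–6 hold for any $A\in R^{M\times N}$ and any integer vector $c\ge0$. Let $\mathcal C=\{Ay:y\ge0\}$ be the cone of feasible inputs.

Fix $\chi\ge2$ such that every nonzero minor of $\binom{A}{c^T}$ has modulus in $[1/\chi,\chi]$. For rational $A$, one can take $\log\chi$ polynomial in the bit length of $A$ and $c$ [21]. Let $K$ be the least power of two with $K\ge4N\chi^2$, and put

$$\tilde c=c+(K^{-1},\dots,K^{-N})^T.$$

Then $K\ge16$, $\|A\|\le K$ and $\|\tilde c\|_1\le K$. By Cramer's rule, every submatrix formed by independent columns of $A$ has a left inverse of norm at most $K$.

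A circuit is *small* if its size is polynomial in $M,N,\log\chi$, and each weight is either an entry of $\pm A$ or a rational number of polynomial bit length.

Call $S\subset\{1,\dots,N\}$ *admissible* if no $g\in\ker A$ satisfies both $\tilde c^Tg<0$ and $g_j\ge0$ for all $j\notin S$. The empty set is admissible, and so is every subset of an admissible set.

**Lemma 1.** *For $b\in\mathcal C$, the cost $\tilde c$ has a unique minimizer $y^*(b)$ on the feasible set of (2). Moreover:*

(i) *$y^*(b)$ solves (2), and $\tilde c^T(y-y^*(b))\ge K^{-N-1}\|y-y^*(b)\|$ for every feasible $y$.*

(ii) *A vector $y\ge0$ equals $y^*(Ay)$ if and only if its support is admissible. The columns indexed by an admissible set are independent.*

(iii) *$\|y^*(b)-y^*(b')\|\le K\|b-b'\|$ for $b,b'\in\mathcal C$.*

**Proof.** Let $g$ be an elementary vector of $\ker A$, that is, a nonzero vector of minimal support, with $\|g\|=1$. Put $g_0=c^Tg$. By Cramer's rule, $g_0,\dots,g_N$ are, up to sign, ratios of minors. The nonzero ones therefore have modulus at least $\chi^{-2}\ge4/K$.

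In $\tilde c^Tg=\sum_{j=0}^NK^{-j}g_j$, let $j$ index the first nonzero term. That term has modulus at least $4K^{-j-1}$, and the later terms total at most $2K^{-j-1}$. Hence $|\tilde c^Tg|\ge K^{-N-1}$, and $\tilde c^Tg>0$ implies $c^Tg\ge0$.

(i) A minimizer $y^*$ exists because $\tilde c>0$. Every vector of a subspace is a sum of elementary vectors that agree with it in sign [20]. For feasible $y$, write accordingly $y-y^*=\sum\lambda_ig^i$ with $\lambda_i>0$ and $\|g^i\|=1$. Each $y^*+\lambda_ig^i$ is feasible, so $\tilde c^Tg^i\ge K^{-N-1}$ and $c^Tg^i\ge0$. Summation gives (i) and uniqueness.

(ii) Admissibility of the support says exactly that $y$ has no feasible descent direction. If an elementary vector $g$ were supported in an admissible set, then $g$ or $-g$ would contradict admissibility.

(iii) The closed cones generated by admissible sets of columns cover the convex set $\mathcal C$. On each of them, $y^*$ is a linear map of norm at most $K$. Divide the segment $[b,b']$ into finitely many parts, each in one cone, and add the estimates. □

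Put $\beta=K^{-N-11}$, and fix a rational matrix $\tilde A$ of polynomial bit length with $\|\tilde A-A\|\le\beta$.

**Lemma 2.** *Given $\tilde A,\tilde c,K$, the following tasks take polynomial time.*

(i) *From a rational $\tilde\xi$, compute $\hat y\in[0,1]^N$ with entries in $\beta Z$ such that $\|\hat y-y^*(\xi)\|\le K^{-7}$ whenever $\xi\in\mathcal C$, $\|\xi-\tilde\xi\|\le\beta$ and $\|y^*(\xi)\|\le1$.*

(ii) *Decide whether a set $S$ is admissible.*

**Proof.** (i) Rational linear programs are solvable in polynomial time [21]. Let $\bar y$ minimize $\tilde c^Ty$ subject to $\|\tilde Ay-\tilde\xi\|\le2\beta$ and $0\le y\le\mathbf 1$, with $\bar y=0$ if this program is infeasible.

For $\xi$ as stated, $y^*(\xi)$ is feasible. Thus $\tilde c^T\bar y\le\tilde c^Ty^*(\xi)$ and $\|A\bar y-\xi\|\le4\beta$. For $y'=y^*(A\bar y)$, Lemma 1 gives

$$\|y'-y^*(\xi)\|\le4K\beta,\qquad \|\bar y-y'\|\le K^{N+1}\tilde c^T(y^*(\xi)-y')\le4K^{N+3}\beta.$$

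Rounding $\bar y$ down to multiples of $\beta$ leaves a total error of at most $K^{N+4}\beta=K^{-7}$.

(ii) Apply (i) with $\xi=A\mathbf 1_S/K^2$ and $\tilde\xi=\tilde A\mathbf 1_S/K^2$. If $S$ is admissible, then $y^*(A\mathbf 1_S)=\mathbf 1_S$. Otherwise this vector vanishes somewhere in $S$, since its support is admissible. So $S$ is admissible exactly when $K^2\hat y_j>1/2$ for all $j\in S$. □

A polynomial-time algorithm has Boolean circuits of polynomial size, constructible in polynomial time [22]. We shall run them with logical levels $0$ and $\sigma$, where $\sigma\ge0$ is itself a signal.

**Lemma 3.** (i) *If a Boolean circuit computes $\varphi$, then a circuit of proportional size maps $(\sigma,\sigma\alpha)$ to $\sigma\varphi(\alpha)$ for all $\sigma\ge0$ and all binary vectors $\alpha$.*

(ii) *For $q\ge2$ there are $M+1$ circuits, of length polynomial in $M$ and $q$, with the following property. On input $\sigma>0$ and $r\in R^M$ with $\|r\|\le\sigma/2$, at least one of them outputs $\sigma$ times the binary digits of a vector $\tilde\zeta$ satisfying $\|2\tilde\zeta-\mathbf 1-r/\sigma\|\le2^{1-q}$.*

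**Proof.** (i) Replace AND, OR and NOT by $\min$, $\max$ and $a\mapsto\sigma-a$.

(ii) In circuit $k\in\{0,\dots,M\}$ and for coordinate $j$, set $\Lambda=2^q(M+1)$ and compute

$$t_0=\frac{r_j+\sigma}{2}+\frac{k\sigma}{\Lambda},\qquad a_i=P_{[0,\sigma]}\big(\Lambda(2t_{i-1}-\sigma)\big),\qquad t_i=2t_{i-1}-a_i\quad(1\le i\le q).$$

Let $\zeta=t_0/\sigma\in[0,1)$, and let braces denote fractional parts. For each $j$, exactly one $k$ gives $\{2^q\zeta\}<1/(M+1)$. Choose a $k$ for which this happens in no coordinate.

Suppose inductively that $t_{i-1}=\sigma\{2^{i-1}\zeta\}$. If the $i$th digit of $\zeta$ is $0$, then $a_i=0$. If it is $1$, then

$$2t_{i-1}-\sigma=\sigma\{2^i\zeta\}\ge\sigma2^{i-q}\{2^q\zeta\}\ge\sigma/\Lambda,$$

so $a_i=\sigma$. Thus the $a_i$ encode the truncation of $\zeta$ to $q$ digits, which is within $2^{-q}$ of $(r_j/\sigma+1)/2$. □

From now on, $b\in\mathcal C$ is an input of every circuit, and $y^*=y^*(b)$. The next lemma measures the error of an arbitrary point without using multipliers.

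**Lemma 4.** *There is a small circuit $e$ such that*

$$\|y-y^*\|\le e(y)\le3K^2\|y-y^*\|\qquad\text{for all }y\in R^N. \tag{3}$$

*Consequently, for arbitrary vectors $v^1,\dots,v^\nu$, the coordinatewise maximum $\operatorname{Sel}(v^1,\dots,v^\nu)=\max_k\,(v^k-e(v^k)\mathbf 1)$ satisfies*

$$\|\operatorname{Sel}(v^1,\dots,v^\nu)-y^*\|\le4K^2\min_k\|v^k-y^*\|. \tag{4}$$

**Proof.** Let $\theta(y)$ be the least $\theta\ge0$ for which $\{j:y_j>\theta\}$ is admissible. Sort the entries of $y_+$ as $t_1\ge\dots\ge t_N$. Put $t_{N+1}=0$, $\sigma_k=t_k-t_{k+1}$ and $S_k=\{j:y_j>t_{k+1}\}$. The inadmissible levels form the interval $[0,\theta(y))$, so

$$\theta(y)=\sum_{k:\ S_k\text{ inadmissible}}\sigma_k.$$

Moreover, $\min(y_j,t_k)-\min(y_j,t_{k+1})=\sigma_k(\mathbf 1_{S_k})_j$. Lemmas 2(ii) and 3(i) therefore give a small circuit for $\theta$. Define

$$z=(y-\theta(y)\mathbf 1)_+,\qquad e(y)=\|y-z\|+K\|Az-b\|.$$

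The support of $z$ is admissible, so $\|z-y^*\|\le K\|Az-b\|$ by Lemma 1. This proves the left inequality in (3).

Let $E=\|y-y^*\|$. The set $\{j:y_j>E\}$ lies in the support of $y^*$, so $\theta(y)\le E$. Hence $\|z-y^*\|\le2E$ and $e(y)\le3E+2K^2E\le3K^2E$.

Finally, (3) gives, for every $k$,

$$y^*-4K^2\|v^k-y^*\|\mathbf 1\le v^k-e(v^k)\mathbf 1\le y^*,$$

which implies (4). □

By (4), one accurate candidate is enough, whatever the other candidates are.

**Lemma 5.** *There is a small circuit $H$ with $\|H(y)-y^*\|\le\frac12\|y-y^*\|$ for all $y\in R^N$.*

**Proof.** Put $e=e(y)$, $z=(y-e\mathbf 1)_+$, $r=b-Az$ and $\sigma=4Ke$. By (3), $0\le z\le y^*$ and $\|y^*-z\|\le2e$. Thus $\|r\|\le\sigma/2$, and $y^*(r)=y^*-z$ by Lemma 1(ii).

Feed $(\sigma,r)$ into the circuits of Lemma 3(ii) with $2^{1-q}=\beta$. Follow each by the algorithm of Lemma 2(i) with $\tilde\xi=2\tilde\zeta-\mathbf 1$, simulated at level $\sigma$. Add its output digits, weighted by their place values, to $z$. This gives candidates $v^0,\dots,v^M$, and we set $H(y)=\operatorname{Sel}(v^0,\dots,v^M)$.

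If $e=0$, then $\sigma=0$ and $r=0$, so every candidate equals $y^*$. If $e>0$, then $\xi=r/\sigma$ satisfies $\|y^*(\xi)\|\le1$. One candidate therefore equals $z+\sigma\hat y$ with $\|\hat y-y^*(\xi)\|\le K^{-7}$. Its error is at most $\sigma K^{-7}\le12K^{-4}\|y-y^*\|$. Now use (4) and $48K^{-2}\le1/2$. □

For a finite set $\Sigma$ of positive numbers and $t\ge0$, let $\eta_\Sigma(t)$ be the largest element of $\Sigma\cup\{0\}$ not exceeding $t$.

**Lemma 6.** *Let $J_1,\dots,J_\nu$ be circuits with input $y$ and further inputs, and let $s,\Gamma\ge1$ be integers. From $O(s\log(K\Gamma))$ copies of $H$, $\operatorname{Sel}$ and each $J_k$, one can build a circuit $Y$, depending only on the further inputs, with the following property. Suppose that, at given values of these inputs, some $\varepsilon\ge0$ and some $\Sigma$ with $|\Sigma|\le s$ satisfy*

$$\min_k\|J_k(y)-y^*\|\le\Gamma\big[\varepsilon+\eta_\Sigma(\Gamma\|y-y^*\|)\big]\qquad\text{for all }y. \tag{5}$$

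*Then $\|Y-y^*\|\le\varepsilon/4$.*

**Proof.** Start at $y=0$ and perform $s+1$ rounds. Each round replaces $y$ by $\operatorname{Sel}(J_1(y),\dots,J_\nu(y))$ and then applies $H$ exactly $\lceil\log_2(32K^2\Gamma^2)\rceil$ times. Let $E_i$ be the error after $i$ rounds, and put $\eta_i=\eta_\Sigma(\Gamma E_i)$. By (4), (5) and Lemma 5,

$$\eta_{i+1}\le\Gamma E_{i+1}\le(\varepsilon+\eta_i)/8.$$

Thus $\eta_i$ decreases strictly while it exceeds $\varepsilon$, and it stays at most $\varepsilon$ afterwards. If $\eta_s>\varepsilon$, then $\eta_0,\dots,\eta_s$ would be $s+1$ distinct elements of $\Sigma$. Hence $\eta_s\le\varepsilon$ and $E_{s+1}\le\varepsilon/4$. □

We now return to (1). Let $x^*=x^*(b)$ be the optimal solution corresponding to $y^*$. Optimality implies

$$y^*=\big(x^*_+,\ (-x^*)_+,\ x^*-l,\ h-x^*\big). \tag{6}$$

Let $W(x,b)\in R^m$ list, in decreasing order, the $m$ largest of the numbers

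$$\min\{|x_j|,\ |x_j-l_j|,\ |x_j-h_j|\},\qquad j=1,\dots,n,$$

padded with zeros if $m>n$. This map is a small circuit and is $1$-Lipschitz in each of $x$ and $b$. Put $w^*=W(x^*,b)$. Although $w^*$ records neither positions nor signs, $x^*$ can be recovered from it stably.

**Lemma 7.** *There is a small circuit $X$ such that*

$$\|X(w,b)-x^*\|\le\tfrac12\|w-w^*\|\qquad\text{for all }w\in R^m,\ b\in\mathcal C. \tag{7}$$

**Proof.** At most $m$ indices satisfy $x_j^*\notin\{0,l_j,h_j\}$. Otherwise a nonzero vector of $\ker D$ would be supported on these indices. By (6), it would give a nonzero vector of $\ker A$ supported in the support of $y^*$, contrary to Lemma 1(ii).

Hence $x_j^*$ is among the numbers $a\pm w_i^*$, where $a\in\{0,l_j,h_j\}$, $0\le i\le m$ and $w_0^*=0$. Substitute the corresponding expressions $a\pm w_i$, with $w_0=0$, into the four formulas in (6). For each coordinate $j$ of $y$, this gives $6(m+1)$ circuits $\gamma_{ji}(w)$. They are $1$-Lipschitz in $w$, and $\gamma_{ji}(w^*)=y_j^*$ for some $i$.

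Put $\varepsilon=\|w-w^*\|$, and let $\Sigma$ consist of the nonzero numbers $|\gamma_{ji}(w^*)-y_j^*|$. Then $|\Sigma|\le24n(m+1)$. With $e=e(y)$, define $J_1(y)=y$ and

$$J_2(y)_j=\min_i\Big[\gamma_{ji}(w)+2\big(|\gamma_{ji}(w)-y_j|-2e\big)_+\Big].$$

We verify (5) with $\Gamma=21K^2$. If $e<\varepsilon$, then $J_1$ suffices. Suppose $\varepsilon\le e$.

For an index $i$ with $\gamma_{ji}(w^*)=y_j^*$, the positive part vanishes. Therefore $J_2(y)_j\le y_j^*+\varepsilon$. For the lower bound, take any $i$ and put $t=|\gamma_{ji}(w)-y_j|$.

- If $t\ge5e$, the bracket is at least $y_j+t-4e\ge y_j^*$.
- If $t<5e$, then $|\gamma_{ji}(w^*)-y_j^*|\le7e$. This number belongs to $\Sigma\cup\{0\}$, so the bracket is at least $y_j^*-\eta_\Sigma(7e)-\varepsilon$.

Thus $\|J_2(y)-y^*\|\le\varepsilon+\eta_\Sigma(7e)$, and (5) follows from (3). Take $Y$ from Lemma 6, and let $X$ be the difference of its first two blocks. □

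The proposed network is the following, where $\rho>0$.

- *State equation*

$$\frac{dw}{dt}=\rho\,[\,W(x,b)-w\,],\qquad w\in R^m. \tag{8}$$

- *Output equation*

$$x=X(w,b). \tag{9}$$

### 2.2. Model comparisons

| Model | State variables | Guarantee |
|---|---|---|
| [1] | $m+n$ | Lyapunov stable and convergent, under the Slater condition |
| [2], no box | $n$ | Lyapunov stable and convergent |
| [4], no box, discrete time | $m$ | Linear rate depending on the solution |
| [5] | at least $m+n$ | Exponential rate depending on the problem and the starting point |
| (8)–(9) | $m$ | Global exponential rate $\rho/2$ for every feasible problem |

The improved rate does not come from rescaling time. The Euler discretization of (8) with step $1/\rho$ halves the error at every step, whereas no choice of $\rho$ gives the model of [1] an exponential rate uniform in $b$ (Example 1).

The price is a larger static part. The model of [1] has $2mn$ connection weights. The circuit $X$ uses the same kinds of components, but it has large gains and contains simulated linear programming routines for $D$. A digital solver applied to rounded data would give only an approximate, discontinuous answer. Lemmas 4–7 turn such routines into a Lipschitz system that is exact for all feasible real inputs.

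### 2.3. Stability analysis

**Theorem 1.** *For every $D\in R^{m\times n}$, the network (8)–(9) has $m$ neurons and size polynomial in $m,n,\log\chi$. For rational $D$, it can be constructed in time polynomial in the bit length of $D$. For every feasible input $b$, the following statements hold.*

(i) *The point $w^*$ is the only equilibrium, and its output $x^*$ solves (1). Every starting point gives a unique solution on $[0,\infty)$, and*

$$2\|x(t)-x^*\|\le\|w(t)-w^*\|\le e^{-\rho t/2}\|w(0)-w^*\|.$$

*In particular, the network is Lyapunov stable and globally exponentially stable.*

(ii) *The iteration $w^{k+1}=W(X(w^k,b),b)$ satisfies $\|w^k-w^*\|\le2^{-k}\|w^0-w^*\|$.*

(iii) *If the input $b(t)$ remains feasible and is $\delta$-Lipschitz in $t$, then*

$$\|x(t)-x^*(b(t))\|\le\tfrac12e^{-\rho t/2}\|w(0)-w^*(b(0))\|+3K\delta/\rho.$$

**Proof.** The size and construction claims follow from Section 2.1. Put $F(w,b)=W(X(w,b),b)$. This map is globally Lipschitz, which gives existence and uniqueness of solutions. By (7),

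$$\|F(w,b)-w^*\|\le\|X(w,b)-x^*\|\le\tfrac12\|w-w^*\|.$$

This identifies the equilibrium and its output, and it proves (ii).

By Lemma 1(iii), $x^*(b)$ is $2K$-Lipschitz, so $w^*(b)$ is $3K$-Lipschitz. The error $v(t)=w(t)-w^*(b(t))$ therefore satisfies $\dot v=-\rho v+u$ almost everywhere, with $\|u\|\le\frac\rho2\|v\|+3K\delta$. For $0<\tau<1/\rho$,

$$\|v+\tau\dot v\|\le(1-\rho\tau)\|v\|+\tau\|u\|.$$

Hence $\frac d{dt}\|v\|\le-\frac\rho2\|v\|+3K\delta$ almost everywhere. Integration and (7) give (iii), and the case $\delta=0$ gives (i). □

### 2.4. The number of neurons

We next ask when feedback is needed at all. Say that a model with $k$ neurons *solves* (1) if its output is a circuit $\hat X(w,b)$ with $w\in R^k$, and if, for each feasible $b$, the output along some trajectory converges to an optimal solution. The state equation may be arbitrary. For $k=0$, this means that $\hat X(b)$ is itself optimal.

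**Lemma 8.** *Let $D$ be an integer matrix with a nonsingular $m\times m$ column submatrix $D_B$. Suppose a model with $k$ neurons solves (1), and its output circuit has rational weights. Let $Q$ be the product of their denominators. Then, for every prime $\pi\nmid Q$,*

$$k\ge m-\operatorname{rank}(D_B\bmod\pi).$$

*If $k=0$, then $QD_B^{-1}$ is an integer matrix.*

**Proof.** Set $h_j=-l_j=1$ for $j\in B$, and $h_j=l_j=0$ otherwise. For $d$ in a neighborhood $U$ of zero, there is exactly one feasible point, and it has $x_B=D_B^{-1}d$.

As a function of $(w,d)$, the map $\hat X_B$ has finitely many affine pieces $X_1w+X_2d+x_0$. The entries of $X_2$ are sums of products of weights along paths, so $QX_2$ is integral.

For each $d\in U$, convergence of the output implies that some piece satisfies

$$(D_B^{-1}-X_2)d-x_0\in\operatorname{range}X_1.$$

Finitely many proper affine subspaces cannot cover $U$, so one piece satisfies this for all $d\in R^m$. Hence $\operatorname{rank}(D_B^{-1}-X_2)\le k$, which proves the last claim.

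The integer matrix $QI-(QX_2)D_B$ also has rank at most $k$, and its rank cannot increase modulo $\pi$. Since $QI$ has rank $m$ modulo $\pi$, the first claim follows. □

**Theorem 2.** *Let $D$ be an integer matrix of full row rank and bit length $L$. Let $\Delta$ be the least common multiple of the moduli of its nonzero $m\times m$ minors.*

(i) *A circuit with rational weights and length polynomial in $L$ and $\log\Delta$ outputs $x^*(b)$ exactly for every feasible real input $b$.*

(ii) *Every circuit with rational weights that outputs an optimal solution for all feasible inputs has length at least $(\log_2\Delta)/m$.*

*Part (i) also holds for $y^*(b)$ in any problem (2) with integer $A$ of full row rank and integer $c\ge0$. In that case $L$ is the bit length of $(A,c)$, and $\Delta$ is defined by the maximal minors of $A$.*

**Proof.** (i) For problem (1), $A$ has full row rank. A basis of $A$ contains two or three of the four columns associated with $x_j$, and never both opposite columns. Expanding along the two bound rows for each $j$ shows that its determinant is, up to sign, a maximal minor of $D$. It therefore suffices to treat (2).

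Given $y$, put $e=e(y)$. For $k=1,\dots,N+1$, compute

$$z=(y-ke\mathbf 1)_+,\qquad r=b-Az,\qquad a_j=P_{[0,e]}(y_j-ke).$$

Then $\|r\|\le Re$, where $R=(N+2)K$.

Suppose $e>0$. For some $k$, the interval $(ke,(k+1)e)$ contains no entry of $y$. For this $k$, we have $a=e\mathbf 1_S$, where $S=\{j:y_j\ge(k+1)e\}$. By (3), $S$ lies in the support of $y^*$, so its columns are independent. For $j\notin S$, we have $z_j=0$ and $y_j^*\le(N+2)e$.

A polynomial-time algorithm, given $\Delta$, extends $S$ to a basis $B$ of $A$ and computes the integer matrix $\Delta G$. Here $G$ is $A_B^{-1}$ padded with zero rows. Write $\Delta G$ in binary as a difference of two nonnegative matrices, and simulate the algorithm at level $e$ on input $a$.

For each output digit $\alpha\in\{0,1\}$, the product $\alpha r_i$ is obtained from the signal $e\alpha$ by

$$\alpha r_i=\max\{-Re\alpha,\ \min\{r_i,Re\alpha\}\}.$$

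Weighted summation and the constant weight $1/\Delta$ now give a circuit $J_k$. For the chosen $k$, it outputs $z+Gr$, so

$$J_k(y)-y^*=(GA-I)(y^*-z).$$

The matrix $GA-I$ annihilates vectors supported in $S$ and has norm at most $2K^2$. Taking $\Sigma$ to be the set of positive entries of $y^*$, we get

$$\|J_k(y)-y^*\|\le2K^2\eta_\Sigma((N+2)e).$$

If $e=0$, every $J_k$ outputs $y^*$. Thus (5) holds with $\varepsilon=0$, $s=N$ and $\Gamma=3(N+2)K^2$. Lemma 6 gives $Y=y^*$.

(ii) By Lemma 8, $Q^m/\det D_B$ is an integer for every basis $B$ of $D$. Hence $\Delta$ divides $Q^m$. The length is at least $\log_2Q$. □

**Theorem 3.** *For all integers $s,r\ge1$ and $a\ge2$, there is an integer matrix $D$ with $m=s(r+1)$, $n=s(ra+1)$ and entries of modulus at most $a^r$ that has the following property. If a model with fewer than $s$ neurons solves (1) and its output circuit has rational weights, then this circuit has length at least $c_0a^r$, where $c_0>0$ is absolute.*

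*In particular, no family of models with $o(m)$ neurons and rational output circuits of polynomial length solves (1) for all integer matrices.*

**Proof.** Let $u_1,\dots,u_{r+1}$ be the unit vectors of $R^{r+1}$. Form a block with columns $\mathbf 1$ and

$$u_i-j\,a^{i-1}u_{r+1},\qquad 1\le i\le r,\quad 0\le j<a.$$

Let $D$ be block diagonal with $s$ such blocks.

Within a block, choose one value $j_i$ for each $i$, followed by the column $\mathbf 1$. The determinant is $1+\sum_ij_ia^{i-1}$, which can be any integer from $1$ to $a^r$. For each prime $\pi\le a^r$, choose determinant $\pi$ in every block. The resulting $D_B$ has rank $m-s$ modulo $\pi$, so Lemma 8 forces $\pi\mid Q$. Chebyshev's estimate then gives

$$\log_2Q\ge\sum_{\pi\le a^r}\log_2\pi\ge c_0a^r.$$

Finally, fix $r$ and let $a=s\to\infty$. The bit length of $D$ is $L=O(s^3)$. If the length is $O(L^p)$ and $r>3p$, then at least $s=m/(r+1)$ neurons are needed for all large $s$. □

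## 3. Illustrative examples

**Example 1.** Take $m=n=1$, $D=1$, $h=-l=1$ and $0<d<1$, so that $x^*=d$. With $P=P_{[-1,1]}$, the model of [1] is

$$x=u-P(u),\qquad \dot u=\rho[P(2x-u+\mu)-x],\qquad \dot\mu=\rho[d-P(2x-u+\mu)].$$

Start at the origin, which is within distance $2$ of the equilibrium $(1+d,1)$. While $x=0$, the variable $v=\mu-u$ satisfies $\dot v=\rho(d-2v)$. Hence $0\le v\le d/2$ and $0\le u\le\rho dt/2$, so the output stays zero at least until $t=2/(\rho d)$.

The worst-case error over $d$ at time $t>2/\rho$ is therefore at least $2/(\rho t)$. For (8)–(9), also started at the origin, we have $|w^*|\le1/2$, and the error is at most $\frac14e^{-\rho t/2}$ for every such $d$.

**Example 2.** Take $s=1$ and $a=2$ in Theorem 3, so that $D$ has size $(r+1)\times(2r+1)$. Every exact feedforward circuit with rational weights has length at least $c_02^r$. The recurrent network (8)–(9) has $r+1$ neurons and length polynomial in $r$. Thus feedback can save an exponential amount of length.

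**Example 3.** If the constraint matrix is totally unimodular and has full row rank, then $\Delta=1$, and Theorem 2 gives an exact circuit of polynomial length.

For instance, by Egerváry's duality theorem, the maximum weight of a matching in a complete bipartite graph with real weights $b_{ij}$ equals

$$\min\Big\{\sum_iu_i+\sum_jv_j:\ u_i+v_j-z_{ij}=b_{ij},\ \ u,v,z\ge0\Big\}.$$

This is a problem (2) with such a matrix. Its value is therefore computed exactly by a ReLU network of polynomial size. The value of the $\nu\times\nu$ assignment problem follows by adding $\|b\|$ to all weights and subtracting $\nu\|b\|$ from the result. This answers the assignment case of a question raised in [10].

## 4. Conclusion

For every fixed matrix, problem (1) is solved by a Lipschitz projection network with $m$ neurons and size polynomial in $m$, $n$ and $\log\chi$. The network is globally exponentially stable at the same rate for all feasible inputs, and it tracks moving feasible inputs with asymptotic error at most proportional to their speed. For rational weights and polynomial length, the order $m$ cannot be lowered in general.

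These results assume exact real signals, and the circuits are too large to compete in practice with the model of [1]. It remains open whether the same guarantees can be obtained with $O(mn)$ connections.
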